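# The Dimension-Free Step Size Threshold of the Cyclic Incremental Aggregated Gradient Method for Nonconvex Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic incremental aggregated gradient method with a constant step size $\mu$ is studied for sums of $L\ge2$ possibly nonconvex functions whose gradients have a common Lipschitz constant $M_1$. Its dimension-free step size threshold $\alpha_L$ is determined exactly, as the root of an explicit scalar equation. If $\mu LM_1<\alpha_L$ and the sum is bounded below, the gradient tends to zero. Under the unimodality assumptions of Blatt, Hero, and Gauchman, the iterates then converge linearly. If $\mu LM_1>\alpha_L$, then in every dimension $p\ge5$ the method has a nonconstant periodic trajectory on a problem that satisfies all of their assumptions. The threshold rises from $\alpha_2=2(1+\sqrt{13})/3\approx3.070$ to about $3.336$ as $L\to\infty$.

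## 1. Introduction

We are concerned with the problem

$$\text{minimize}\quad f(x)=\sum_{l=1}^Lf_l(x),\qquad x\in\mathbb R^p,\tag{1.1}$$

where $L\ge2$ and each $\nabla f_l$ is Lipschitz continuous with constant $M_1$. The incremental aggregated gradient (IAG) method of Blatt, Hero, and Gauchman [3] starts from arbitrary points $x^1,\dots,x^L$ and, for $k\ge L$, sets

$$x^{k+1}=x^k-\frac\mu Ld^k,\qquad d^k=\sum_{l=0}^{L-1}g^{k-l},\qquad g^k=\nabla f_{(k)_L}(x^k).\tag{1.2}$$

Here $(k)_L\in\{1,\dots,L\}$ is congruent to $k$ modulo $L$, and $\mu>0$ is constant. We ask how large $\mu$ may be. The answer is expressed in terms of

$$\alpha=\mu M_2,\qquad M_2=LM_1 .$$

The main result of [3], Proposition 2.7 there, gives convergence to the minimum point when the gradients are bounded and $f$ is unimodal. It requires $\alpha$ to lie below a problem dependent bound that is at most $1/3$. Without unimodality, [3, Prop. 2.4] gives $\liminf\|\nabla f(x^k)\|=O(\mu)$.

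Tseng and Yun [15] dispensed with bounded gradients and allowed general bounded delays. Explicit rates for convex and strongly convex problems followed in [4, 6, 16, 20], and nonconvex problems were studied further in [12, 13, 18]. The widest published range of constant step sizes that we know for nonconvex components is that of [13, Thm. 1] (see also [15]). For (1.2) it reads

$$\alpha<\frac{2L}{2L-1}.\tag{1.3}$$

That result also covers noncyclic orders, proximal terms, and individual Lipschitz constants, none of which is treated here. It does not locate the step size at which (1.2) ceases to converge.

We locate this step size in the setting of [3]. For the number $\alpha_L$ defined in Lemma 2.2, the following statements hold.

- (a) If $\alpha<\alpha_L$ and $f$ is bounded below, then $\sum_k\|\nabla f(x^k)\|^2<\infty$ (Proposition 2.6).
- (b) If $\alpha<\alpha_L$ and the unimodality assumptions of [3] hold, the iterates converge linearly (Proposition 2.7). Neither (a) nor (b) needs bounded gradients.
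- (c) If $\alpha>\alpha_L$ and $p\ge5$, the method can cycle even under all the assumptions of [3] (Proposition 2.10).
- (d) If $\alpha>\alpha_L$ and $p\ge6$, convergence can fail with each of the initializations proposed in [3] (Proposition 3.1).

We prove that $\alpha_2=2(1+\sqrt{13})/3$ and that $3.2<\alpha_L<3.37$ for $L\ge3$. Numerical evaluation, which the proofs do not use, gives $\alpha_3\approx3.225$ and $\lim_L\alpha_L\approx3.336$. For large $L$ the range (1.3) is therefore more than tripled. For comparison, steepest descent with step $\mu$, which costs as much per step as one cycle of (1.2), has the threshold $\alpha=2$. We do not decide the single value $\alpha=\alpha_L$, nor whether $\alpha_L$ can be raised when $p\le4$.

Finally, we indicate the origin of the techniques. We use Wells's interpolation theorem [17], in the manner of performance estimation [14]. Combining such inequalities over several time lags and testing them in the frequency domain is the idea of Zames–Falb multipliers [19]; see [1] for periodic systems and [9] for optimization methods. Circular trajectories serve as counterexamples for the heavy-ball method in [5, 11]. Kharitenko and Scherer [8] proved that the multiplier test for time invariant systems becomes exact when the dimension is unrestricted. Our contribution is to solve both sides of the corresponding problem for IAG explicitly. Lags of one and four cycles suffice to prove convergence, and the matching obstruction is a helix.

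## 2. Convergence Analysis

We first define the threshold, and then treat step sizes (I) below it and (II) above it. The assumptions are those of [3], with the same numbering.

**Assumption 1.** Each $\nabla f_l$ is $M_1$-Lipschitz on $\mathbb R^p$.

**Assumption 2.** Each $\nabla f_l$ is bounded.

**Assumption 3.** The function $f$ has a unique global minimizer $x^*$, at which $\nabla^2f$ is continuous and positive definite.

**Assumption 4.** Every sequence along which $f\to f(x^*)$ or $\nabla f\to0$ converges to $x^*$.

Throughout, $\gamma=\mu/L$, so that $\alpha=\gamma L^2M_1$. Put

$$I_M(x,g;y,h)=\tfrac12\langle g+h,x-y\rangle+\tfrac M4\|x-y\|^2-\tfrac1{4M}\|g-h\|^2 .$$

**Lemma 2.1** (Wells [17]; see [2, Prop. 3.2 and Thm. 3.4]). *Let $E\subset\mathbb R^p$, $F:E\to\mathbb R$, and $G:E\to\mathbb R^p$. There is a function on $\mathbb R^p$ with $M$-Lipschitz gradient that has values $F$ and gradients $G$ on $E$ if and only if*

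$$F(x)-F(y)\le I_M(x,G(x);y,G(y))\qquad\text{for all }x,y\in E.$$

For $0\le s\le1$ and $\alpha,H>0$, define

$$\sigma(s)=L^2\sin^2\frac{\arcsin\sqrt s}{L},\qquad \phi_\alpha(s)=1-s+\frac{\sigma(s)}\alpha-\frac{\alpha s}{4\sigma(s)},$$

$$N(s)=4(1-s)(1-2s)(3-4s),\qquad V(s)=16(1-s)(1-2s)^2,\qquad R_H=\frac N{H+V}.$$

Removable singularities are always filled in by continuity, so $\phi_\alpha(0)=1-\alpha/4$. For $1<\alpha<4$, let

$$H_\alpha=\frac{12}{1-\alpha/4}-16,\qquad \Gamma(\alpha)=\min_{1/2\le s\le3/4}\big[\phi_\alpha(s)-R_{H_\alpha}(s)\big].\tag{2.1}$$

**Lemma 2.2.** *The equation $\Gamma(\alpha)=0$ has a unique root $\alpha_L\in(1,4)$. This root is nondecreasing in $L$, exceeds $16/5$ for $L\ge3$, and satisfies*

$$\alpha_L\le\bar\alpha:=\tfrac23(1+\sqrt{13})\,L^2\sin^2\frac\pi{3L}<3.37 .$$

*Proof.* From $\sin t\le L\sin(t/L)\le\tan t$ for $0\le t<\pi/2$ we get

$$s\le\sigma(s)\le s/(1-s).\tag{2.2}$$

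On $[1/2,3/4]$ we have $N\le0$, so $-R_H$ is nonnegative and nonincreasing in $H$. As $\alpha$ grows, $H_\alpha$ increases and $\phi_\alpha$ strictly decreases. Hence the continuous function $\Gamma$ is strictly decreasing. It is positive near $\alpha=1$, because $\phi_1\ge3/4$ by (2.2). Substitution gives $\phi_{\bar\alpha}(3/4)=0=N(3/4)$, so $\Gamma(\bar\alpha)\le0$. This proves existence, uniqueness, and the upper bound.

Since $\sigma$ increases with $L$, so does $\phi_\alpha$, and $\alpha_L$ is nondecreasing. Now let $L=3$ and $s=\sin^2t\in[1/2,3/4]$, with $t\in[\pi/4,\pi/3]$. Put $z=4\sin^2(t/3)<1/2$. Then $\sigma=9z/4$ and $s=z(3-z)^2/4$, so

$$\phi_{16/5}(s)=\tfrac15-\tfrac{973}{960}z+\tfrac{127}{90}z^2-\tfrac14z^3\ge0.2-1.014z+1.286z^2 .$$

The last quadratic has negative discriminant. Thus $\Gamma(16/5)>0$ and $\alpha_3>16/5$. ∎

Both cases rest on one family of functions. For $j\in\mathbb Z$ and $|t|\le L\pi/2$, put $U_j=\sin jt/\sin t$, $S=L^2\sin^2(t/L)$, and

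$$W_j^\alpha(t)=\Big(\frac{\alpha\sin^2t}{4S}-\frac S\alpha\Big)U_j^2-U_j\cos t\cos jt .\tag{2.3}$$

As will be seen, $W_j^\alpha(t)$ measures the increase of a component over $j$ cycles that Lemma 2.1 permits when $d^k$ rotates through the angle $2t$ per cycle. Since $\cos jt=U_j\cos t-U_{j-1}$,

$$W_j^\alpha(t)=U_jU_{j-1}\cos t-\Big(\cos^2t+\frac S\alpha-\frac{\alpha\sin^2t}{4S}\Big)U_j^2 .\tag{2.4}$$

Let $s=\sin^2t$. The expression in parentheses in (2.4) equals $\phi_\alpha(s)$ when $|t|\le\pi/2$. For the other values of $t$ it is at least $\phi_\alpha(s)$, because $S\ge\sigma(s)$. Note also that

$$U_4U_3\cos t=N(s),\qquad U_4^2=V(s).\tag{2.5}$$

### 2.1. Case I: Step Sizes Below the Threshold

The definition of $\alpha_L$ involves only the interval $[1/2,3/4]$. The first task is to control all of $[0,1]$.

**Lemma 2.3.** *For each $L\ge2$ there is $H\ge44$ such that $\phi_{\alpha_L}\ge R_H$ on $[0,1]$. Moreover, $\alpha_2=\frac23(1+\sqrt{13})$.*

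*Proof.* We begin with two convexity properties. The identity $\cos2at={}_2F_1(-a,a;\frac12;\sin^2t)$ [10, (15.4.12)] gives $\sigma(s)=\sum_{n\ge1}a_ns^n$, where

$$a_1=1,\qquad\frac{a_{n+1}}{a_n}=\frac{n-1/L}{n+1/2}\cdot\frac{n+1/L}{n+1}.$$

These ratios are positive and increase with $n$. Kaluza's theorem [7] states that for any such sequence

$$\Big(\sum_{n\ge0}a_{n+1}s^n\Big)^{-1}=1-\sum_{n\ge1}c_ns^n,\qquad0\le c_n\le a_{n+1}.$$

Thus $-s/\sigma(s)$ is convex, and the Taylor coefficients of $\phi_\alpha$ of order at least two are nonnegative. In particular, $\phi_\alpha(s)$ and $(\phi_\alpha(s)-\phi_\alpha(0))/s$ are convex. For $s=\sin^2t$ with $0<t<\pi/2$, differentiation gives

$$\phi_\alpha'(s)=-1-\frac\alpha{4\sigma}+\frac{2\cot(t/L)}{L\sin2t}\Big(\frac\sigma\alpha+\frac{\alpha s}{4\sigma}\Big).\tag{2.6}$$

*The interval $[0,1/2]$.* We show that here $\phi_{\alpha_L}\ge R_H$ whenever

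$$H\ge\max\{44,H_{\alpha_L}\}.\tag{2.7}$$

Since $V\ge16-80s$ and $H+16\ge60$, we have $H+V\ge(H+16)(1-4s/3)$. Therefore

$$R_H(s)\le\frac{12}{H+16}(1-s)(1-2s)\le\Big(1-\frac{\alpha_L}4\Big)(1-s)(1-2s).$$

It suffices to prove $\psi_{\alpha_L}\ge0$, where $\psi_\alpha(s)=\phi_\alpha(s)-(1-\alpha/4)(1-s)(1-2s)$. By (2.2),

$$\frac{\partial\psi_\alpha}{\partial\alpha}=-\frac\sigma{\alpha^2}-\frac14\Big[\frac s\sigma-(1-s)(1-2s)\Big]\le0 .$$

The number $\beta=2(1+\sqrt3)\sigma(1/2)$ solves $\phi_\beta(1/2)=0$. By (2.1), $\phi_{\alpha_L}(1/2)\ge0$, so $\alpha_L\le\beta$. It is therefore enough to prove $\psi_\beta\ge0$.

Put $y=\pi/(4L)$. Then $\cos y\le1-y^2/2+y^4/24\le(1-y^2/6)^3\le(\sin y/y)^3$, and (2.6) yields

$$2\psi_\beta'(\tfrac12)=\frac{8\sqrt3}\pi\,y\cot y-(1+\sqrt3)\Big(1+\frac{\pi^2}{16}\frac{\sin^2y}{y^2}\Big)\le\frac{\sin^2y}{y^2}\Big[\frac{8\sqrt3}\pi-(1+\sqrt3)\Big(1+\frac{\pi^2}{16}\Big)\Big].$$

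The bracket is less than $4.411-4.417<0$. The convex function $\psi_\beta(s)/s$ thus vanishes at $1/2$ and has negative slope there. Hence it is nonnegative on $(0,1/2]$.

*The interval $[3/4,1]$.* With $u=s-3/4$,

$$N=2u(1-16u^2),\qquad V=(1+4u)(1-16u^2).\tag{2.8}$$

For $u\ge0$ we have $V\ge1-16u^2\in[0,1]$, and so $R_H\le2u/(H+1)$. On the other hand, convexity and (2.6) give $\phi_{\alpha_L}\ge\phi_{\bar\alpha}\ge\tau_Lu$, where

$$\tau_L=\phi_{\bar\alpha}'(\tfrac34)=\sqrt{\frac{13}3}\,\frac1L\cot\frac\pi{3L}-\frac{7+\sqrt{13}}6 .$$

Thus $\phi_{\alpha_L}\ge R_H$ on this interval whenever

$$2/(H+1)\le\tau_L.\tag{2.9}$$

*The choice of $H$.* For $L\ge3$ take $H=H_{\alpha_L}$. Lemma 2.2 gives $H\ge H_{16/5}=44$. Since $y\cot y$ decreases, $\tau_L\ge\tau_3>0.13$. Hence (2.7) and (2.9) hold. On $[1/2,3/4]$ the required inequality holds by the definition of $\alpha_L$.

For $L=2$ we have $\bar\alpha=\frac23(1+\sqrt{13})$ and $\tau_2=(2\sqrt{13}-7)/6\in(0.035,0.036)$. Take $H=2/\tau_2-1$. Then $H>44>H_{\bar\alpha}\ge H_{\alpha_2}$, so (2.7) and (2.9) hold again. Here $\sigma=2-2\sqrt{1-s}$. On $[1/2,3/4]$ we therefore have $\phi_{\bar\alpha}''\ge\sigma''/\bar\alpha\ge\sqrt2/\bar\alpha>0.4$, while (2.8) gives $V\le1$ and $N\le0$. Consequently

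$$\phi_{\bar\alpha}\ge\tau_2u+0.2u^2\ge\tau_2(u+4u^2)\ge\frac N{H+1}\ge R_H\ge R_{H_{\bar\alpha}}$$

on this interval. Thus $\Gamma(\bar\alpha)\ge0$, so $\alpha_2=\bar\alpha$, and the required inequality follows. ∎

From now on $H$ is the number supplied by Lemma 2.3.

**Lemma 2.4.** *If $0<\alpha<\alpha_L$ and $|t|\le L\pi/2$, then $HW_1^\alpha(t)+W_4^\alpha(t)\le-\frac H4(\alpha_L-\alpha)$.*

*Proof.* By (2.4), (2.5), and Lemma 2.3,

$$HW_1^{\alpha_L}+W_4^{\alpha_L}\le N-(H+V)\phi_{\alpha_L}\le0 .$$

By (2.3),

$$W_j^{\alpha_L}-W_j^\alpha=(\alpha_L-\alpha)\Big(\frac{\sin^2t}{4S}+\frac S{\alpha\alpha_L}\Big)U_j^2 .$$

Using $|\sin mx|\le|m||\sin x|$ for integers $m$, we find

$$\frac{\sin^2t}S=\frac1{L^2}\sum_{l,m=1}^L\cos\frac{2(l-m)t}L\ge1-\frac{2S}{L^4}\sum_{l,m=1}^L(l-m)^2\ge1-\frac S3 .$$

Since $\alpha\alpha_L<12$, it follows that $W_j^{\alpha_L}-W_j^\alpha\ge\frac14(\alpha_L-\alpha)U_j^2$. As $U_1=1$, the lemma follows. ∎

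For $K\ge5L$, set $e_K=\max\{\|d^k\|:|k-K|\le4L\}$.

**Lemma 2.5.** *There is an absolute constant $C$ with the following property. Under Assumption 1, if $\alpha<\alpha_L$ and $5L\le K<K'$, then*

$$f(x^{K'})+\frac{\gamma(\alpha_L-\alpha)}5\sum_{k=K}^{K'}\|d^k\|^2\le f(x^K)+\frac C{M_2}\big(e_K^2+e_{K'}^2\big).$$

*Proof.* For $k\ge2L$, define

$$X^k=x^k-x^{k-L}=-\gamma\sum_{l=1}^Ld^{k-l},\qquad Y^k=g^k-g^{k-L}=d^k-d^{k-1},\tag{2.10}$$

$$D_k=f_{(k)_L}(x^k)-f_{(k)_L}(x^{k-L})-\langle g^{k-L},X^k\rangle .$$

Let $\Phi_k$ be the value at $x^k$ of the sum of the stored linearizations:

$$\Phi_k=\sum_{l=0}^{L-1}\big[f_{(k-l)_L}(x^{k-l})+\langle g^{k-l},x^k-x^{k-l}\rangle\big].$$

Moving from $x^{k-1}$ to $x^k$ and then replacing the oldest linearization gives

$$\Phi_k-\Phi_{k-1}=-\gamma\|d^{k-1}\|^2+D_k.\tag{2.11}$$

Fix $j\in\{1,4\}$ and $k\ge5L$. Write $\bar X=\sum_{l=0}^{j-1}X^{k-lL}$ and $\bar Y=\sum_{l=0}^{j-1}Y^{k-lL}$. Telescoping shows that

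$$f_{(k)_L}(x^k)-f_{(k)_L}(x^{k-jL})-\langle g^{k-jL},\bar X\rangle=\sum_{l=0}^{j-1}D_{k-lL}+\sum_{0\le l<m<j}\langle Y^{k-mL},X^{k-lL}\rangle .$$

By Lemma 2.1, therefore,

$$\sum_{l=0}^{j-1}D_{k-lL}\le B_j^k:=\frac{M_1}4\|\bar X\|^2-\frac{\|\bar Y\|^2}{4M_1}+\frac12\langle\bar Y,\bar X\rangle-\sum_{0\le l<m<j}\langle Y^{k-mL},X^{k-lL}\rangle.\tag{2.12}$$

By (2.10), $B_j^k$ is a fixed quadratic form in $d^{k-jL},\dots,d^k$.

Put $e=\max\{e_K,e_{K'}\}$. All constants implied by $O(\cdot)$ in this proof are absolute. For $K-3L<k\le K$ and for $K'-3L<k\le K'$, we have $|D_k|\le\frac12M_1\mu^2e^2\le8e^2/(LM_2)$. Likewise $|\Phi_k-f(x^k)|\le8e^2/M_2$ for $k=K,K'$. Summing (2.11) and (2.12) gives

$$j\big[f(x^{K'})-f(x^K)\big]\le\sum_{k=K+1}^{K'}\big(B_j^k-j\gamma\|d^{k-1}\|^2\big)+O(e^2/M_2).\tag{2.13}$$

Next we pass to a finitely supported sequence. Let $\tilde d^k=d^k$ for $K\le k\le K'$, and for $m\ge1$ let

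$$\tilde d^{K-m}=(1-m/L)_+\,d^K,\qquad\tilde d^{K'+m}=(1-m/L)_+\,d^{K'}.$$

Form $\tilde B_j^k$ from $\tilde d$ by (2.10) and (2.12). Then $\tilde B_j^k=B_j^k$ for $K+4L\le k\le K'$. Only $O(L)$ other terms $B_j^k$ occur in (2.13), and only $O(L)$ other terms $\tilde B_j^k$ are nonzero.

In these remaining terms every $X$ has norm at most $\mu e$. Every $Y$ is either an increment of the extension, of norm at most $e/L$, or an actual gradient difference, of norm at most $M_1\mu e\le4e/L$. Each remaining term is thus $O(e^2/(LM_2))$. The same bound holds for each of the $O(L)$ additional terms $\gamma\|\tilde d^k\|^2$. Hence the sum in (2.13) may be replaced by $\sum_{k\in\mathbb Z}(\tilde B_j^k-j\gamma\|\tilde d^k\|^2)$.

We evaluate this sum by Parseval's identity. Let $\hat d(\theta)=\sum_k\tilde d^k\mathrm e^{-ik\theta}$ and $t=L\theta/2$. The maps from $\tilde d$ to $X$ and $Y$ multiply $\hat d$ by $\xi=-\gamma\sum_{l=1}^L\mathrm e^{-il\theta}$ and $\upsilon=1-\mathrm e^{-i\theta}$, respectively. These satisfy

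$$|\xi|^2=\frac{\gamma^2L^2\sin^2t}S,\qquad|\upsilon|^2=\frac{4S}{L^2},\qquad\bar\upsilon\xi=\gamma(1-\mathrm e^{-2it}).$$

The first three terms of (2.12) therefore contribute the weight

$$\gamma U_j^2\Big(\frac{\alpha\sin^2t}{4S}-\frac S\alpha+\sin^2t\Big).$$

The last term contributes

$$-\gamma\sum_{0\le l<m<j}\big[\cos2(m-l)t-\cos2(m-l-1)t\big]=\gamma\big[j-U_j\cos(j-1)t\big].$$

Since $\cos(j-1)t=\cos jt\cos t+U_j\sin^2t$, subtracting $j\gamma$ from the total leaves $\gamma W_j^\alpha(t)$. Thus

$$j\big[f(x^{K'})-f(x^K)\big]\le\frac\gamma{2\pi}\int_{-\pi}^\pi W_j^\alpha(L\theta/2)\,\|\hat d(\theta)\|^2\,d\theta+O(e^2/M_2).$$

Add $H$ times the inequality for $j=1$ to the inequality for $j=4$, apply Lemma 2.4, and divide by $H+4$. The result follows because $H/(4(H+4))\ge11/48>1/5$. ∎

**Proposition 2.6.** *Under Assumption 1, if $f$ is bounded below and $\mu M_2<\alpha_L$, then for all initial points and all $K\ge5L$,*

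$$\frac{\mu(\alpha_L-\mu M_2)}{5L}\sum_{k\ge K}\|d^k\|^2\le f(x^K)-\inf f+\frac{Ce_K^2}{M_2}.\tag{2.14}$$

*Moreover, $\sum_k\|\nabla f(x^k)\|^2<\infty$. In particular, $\nabla f(x^k)\to0$.*

*Proof.* Suppose first that Assumption 2 holds. Then $e_{K'}$ is bounded, so Lemma 2.5 shows that $\sum_k\|d^k\|^2$ converges. Hence $e_{K'}\to0$, and letting $K'\to\infty$ gives (2.14).

In general, subtract a constant from $f_1$ so that $\inf f=0$. Let $\chi:\mathbb R\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For large $r$, set

$$\chi_r(x)=1-\chi(\log\|x\|/\log r),\qquad\tilde f_l=\chi_rf_l ,$$

with $\chi_r(0)=1$. The functions $\tilde f_l$ have compact support, agree with $f_l$ for $\|x\|\le r$, and have a nonnegative sum.

For $\|x\|\ge r$, the first and second derivatives of $\chi_r$ are $O(1/(\|x\|\log r))$ and $O(1/(\|x\|^2\log r))$. In the same region $f_l=O(\|x\|^2)$ and $\nabla f_l=O(\|x\|)$. The product rule, applied almost everywhere to the locally Lipschitz map $\nabla\tilde f_l$, shows that this map has Lipschitz constant at most $M_1+O(1/\log r)$.

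The first part of the proof thus applies to the $\tilde f_l$ for large $r$, with the same step size and initial points. Any fixed finite part of the trajectory is unchanged once $r$ is large enough. Letting $r\to\infty$ proves the bound (2.14) for every partial sum, and hence for the series.

Finally, for $k\ge2L$,

$$\|\nabla f(x^k)-d^k\|\le M_1\sum_{l=1}^{L-1}\|x^k-x^{k-l}\|\le\frac\alpha L\sum_{l=1}^L\|d^{k-l}\|.\tag{2.15}$$

Therefore $\{\nabla f(x^k)\}$ is square summable as well. ∎

**Proposition 2.7.** *Under Assumptions 1, 3, and 4, if $\mu M_2<\alpha_L$, then for all initial points there are $A>0$ and $q\in(0,1)$ such that $\|x^k-x^*\|\le Aq^k$ for all $k$.*

*Proof.* Proposition 2.6 and Assumption 4 give $x^k\to x^*$. By Assumption 3, near $x^*$ we have $f(x)-f(x^*)=O(\|\nabla f(x)\|^2)$ and $\|x-x^*\|=O(\|\nabla f(x)\|)$. By (2.15), $\|\nabla f(x^K)\|\le5e_K$.

Let $\Sigma_K=\sum_{k\ge K}\|d^k\|^2$. By (2.14), there is $C_1$ such that for all large $K$,

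$$\Sigma_{K+4L+1}\le\Sigma_K\le C_1e_K^2\le C_1\big(\Sigma_{K-4L}-\Sigma_{K+4L+1}\big).$$

Hence $\Sigma_{K+4L+1}\le\frac{C_1}{1+C_1}\Sigma_{K-4L}$. It follows that $e_K$, $\|\nabla f(x^K)\|$, and $\|x^K-x^*\|$ decay geometrically. ∎

**Remark 1.** Quadratic components with a positive definite sum satisfy Assumptions 1, 3, and 4. Proposition 2.7 therefore also gives an explicit step size range for the quadratic case, which is treated separately in [3, Prop. 2.8].

### 2.2. Case II: Step Sizes Above the Threshold

Case I compared points that are one or four cycles apart. A counterexample must satisfy Lemma 2.1 at every lag. The next lemma shows that for a suitable helix, that is, a rotation ($t=t^*$) combined with a uniform drift ($t=0$), the other lags impose no further restriction.

**Lemma 2.8.** *There are $t^*\in[\pi/4,\pi/3]$ and $\nu^*\ge0$ such that*

$$T_j:=W_j^{\alpha_L}(t^*)+\nu^*W_j^{\alpha_L}(0)\ge0\qquad\text{for all }j\in\mathbb Z .$$

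*Proof.* Let $s^*=\sin^2t^*$ attain the minimum in (2.1) for $\alpha=\alpha_L$. Put

$$\delta=1-\alpha_L/4\in(0,\tfrac14),\qquad\varepsilon=-\phi_{\alpha_L}(s^*)=-R_{H_{\alpha_L}}(s^*)\ge0,\qquad\nu^*=\varepsilon/\delta .$$

By (2.4), $W_j^{\alpha_L}(0)=j(j-1)-\delta j^2$. Hence $T_j=P_j+\varepsilon A_j$, where, with $U_j$ evaluated at $t^*$,

$$P_j=U_jU_{j-1}\cos t^*,\qquad A_j=U_j^2+j(j-1)/\delta-j^2 .$$

Clearly $T_0=T_1=0$. By (2.5), $P_4=N(s^*)$ and $A_4=V(s^*)+H_{\alpha_L}$, so $T_4=0$.

For $j\ge1$ we have $P_{1-j}=P_j$ and $A_{1-j}-A_j=2j-1-U_{2j-1}\ge0$. It therefore suffices to treat $j\ge2$, and then $A_j>0$. Since $U_1,U_2,U_3\ge0$ and $U_4,U_5,U_6\le0$, we get $T_j\ge0$ for $j=2,3,5,6$.

Let $j\ge7$. We show that $T_j\ge\frac{j(j-1)}{12}T_4=0$. By (2.8), $V(s^*)\le1$, and so

$$A_j\ge j(j-1)\Big(\frac1\delta-\frac54\Big)\ge\frac{j(j-1)}{12}A_4 .$$

It remains to prove $F_j\ge\frac{j(j-1)}{12}F_4$ on $[\pi/4,\pi/3]$, where

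$$F_j(t)=\sin jt\,\sin(j-1)t=\tfrac12\big[\cos t-\cos(2j-1)t\big].$$

Let $m$ be the distance from $t$ to the nearer endpoint of this interval. At both endpoints $F_j\ge0$, because the sines of consecutive multiples of $\pi/3$, or of $\pi/4$, never have opposite signs. Also $|F_j'|\le j$ and $F_j\ge-1/4$. Thus

$$F_j\ge-\min\{jm,1/4\}.$$

The function $-F_4$ vanishes at both endpoints. It is concave on the interval, since $\cos7t\ge1/2$ there. At the two points where $m=1/28$ its values are

$$\sin\tfrac17\,\sin\big(\tfrac\pi4-\tfrac3{28}\big)>0.089,\qquad\sin\tfrac3{28}\,\sin\big(\tfrac\pi3-\tfrac17\big)>0.084 .$$

Both exceed $1/14$, so $F_4\le-\min\{2m,1/14\}$. For $j\ge7$ we have $\frac{j(j-1)}{12}\min\{2m,1/14\}\ge\min\{jm,1/4\}$, which completes the proof. ∎

Above the threshold there is enough slack to bend the axis of the helix into a large circle.

**Lemma 2.9.** *Let $\alpha'=\mu LM'>\alpha_L$. There are an integer $n$ and sequences $x^k,g^k\in\mathbb R^4$, $k\in\mathbb Z$, of period $nL$, such that:*

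- *(i) the points $x^1,\dots,x^{nL}$ are distinct;*
- *(ii) $x^{k+1}=x^k-\gamma\sum_{l=0}^{L-1}g^{k-l}$ for all $k$;*
- *(iii) $I_{M'}(x^k,g^k;x^{k-jL},g^{k-jL})>0$ whenever $n$ does not divide $j$.*

*Proof.* By (2.3), $W_j^{\alpha'}\ge W_j^{\alpha_L}$, with strict inequality for $j=1$. Also $W_j^{\alpha_L}(0)>0$ for $j\ne0,1$. By Lemma 2.8, for $\nu$ slightly larger than $\nu^*$,

$$W_j^{\alpha'}(t^*)+\nu W_j^{\alpha'}(0)>0\qquad\text{for all }j\ne0.\tag{2.16}$$

Let $t_1=\frac\pi n\lfloor nt^*/\pi\rfloor$ and $t_2=\pi/n$. We claim that for large $n$,

$$W_j^{\alpha'}(t_1)+\nu W_j^{\alpha'}(t_2)>0\qquad\text{whenever }n\nmid j.\tag{2.17}$$

The left side has period $n$ in $j$, so let $0<|j|\le n/2$. For large $n$, the first term is bounded uniformly in $j$ and $n$. Furthermore, (2.3) gives

$$W_j^{\alpha'}(t_2)\ge\tfrac12U_j(t_2)^2-|U_j(t_2)|,\qquad\text{while}\quad|U_j(t_2)|\ge2|j|/\pi .$$

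Hence (2.17) holds for $J<|j|\le n/2$, with $J$ independent of $n$. For the finitely many $j$ with $0<|j|\le J$, it follows from (2.16) by continuity.

Identify $\mathbb R^2$ with $\mathbb C$. For $0<t<\pi/2$ and $a>0$, put $z=\mathrm e^{2it/L}$ and

$$x^k=\frac{\gamma az^k}{1-z},\qquad g^k=az^k\,\frac{1-z^{-1}}{1-z^{-L}}.$$

Then $\sum_{l=0}^{L-1}g^{k-l}=az^k$, so (ii) holds. Moreover,

$$|x^k|^2=\frac{\gamma^2a^2L^2}{4S},\qquad|g^k|^2=\frac{a^2S}{L^2\sin^2t},\qquad\overline{g^k}\,x^k=\frac{\gamma a^2}2(1+i\cot t).$$

Replacing $k$ by $k-jL$ multiplies both sequences by $\mathrm e^{-2ijt}$. Substitution and (2.3) give

$$I_{M'}(x^k,g^k;x^{k-jL},g^{k-jL})=\gamma a^2W_j^{\alpha'}(t).$$

Now take the direct sum of the two planar constructions with $(t,a)=(t_1,1)$ and $(t,a)=(t_2,\sqrt\nu)$. Both have period $nL$, and the second visits $nL$ distinct points. Since $I_{M'}$ is additive over orthogonal summands, (iii) is (2.17). ∎

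**Proposition 2.10.** *Let $p\ge5$ and $\mu LM_1>\alpha_L$. There are functions $f_1,\dots,f_L$ on $\mathbb R^p$ satisfying Assumptions 1–4, even with a Lipschitz constant smaller than $M_1$, and initial points for which the IAG sequence is periodic and nonconstant.*

*Proof.* Choose $M'<M_1$ with $\mu LM'>\alpha_L$, and embed the sequences of Lemma 2.9 in $\mathbb R^{p-1}$. The finite sets $E_l=\{x^k:(k)_L=l\}$ are pairwise disjoint. We interpolate the data on these sets, and use the remaining coordinate $y$ to remove all unwanted stationary points.

The construction uses the function $\chi$ from the proof of Proposition 2.6 and three further ingredients:

- the Huber function $b$, given on any Euclidean space by $b(v)=\frac12\|v\|^2$ for $\|v\|\le1$ and $b(v)=\|v\|-\frac12$ otherwise;
- smooth functions $\zeta_l:\mathbb R^{p-1}\to[0,1]$ with disjoint compact supports, such that $\zeta_l=1$ near $E_l$;
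- a smooth function $\omega:\mathbb R\to\mathbb R$ supported in $[-1,1]$, with $\omega'\le1$ and $\omega'(0)=1$.

For $r\ge1$, the gradients of the functions

$$h_l(x,y)=b(x)+b(y)-\zeta_l(x)\,\omega(y-3r)$$

are bounded and have a Lipschitz constant $C_2$ independent of $r$. Choose $\eta>0$ so small that $M'+C_2\eta<M_1$, and that the finitely many strict inequalities in Lemma 2.9(iii) persist when each $g^k$ is replaced by $g^k-\eta\nabla b(x^k)$.

Prescribe these modified gradients and the value zero on $E_l$. Prescribe zero values and gradients outside a large ball. The condition of Lemma 2.1 holds with constant $M'$: for a pair with exactly one point in $E_l$, the term $\frac{M'}4\|x-y\|^2$ dominates once the ball is large enough. After adding a constant to the resulting interpolant, we obtain a bounded function $G_l\ge0$ with bounded $M'$-Lipschitz gradient, such that

$$\nabla G_{(k)_L}(x^k)=g^k-\eta\nabla b(x^k).$$

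Define

$$f_l(x,y)=\chi(y/r)\,G_l(x)+\eta\,h_l(x,y).$$

The gradient of $f_l$ is bounded and has Lipschitz constant at most $M'+C_2\eta+O(1/r)$. For large $r$ this is less than $M_1$, so Assumptions 1 and 2 hold.

For $y\le1$ we have $f(x,y)=L\eta\,(b(x)+b(y))$. For $y\ge1$,

$$\frac{\partial f}{\partial y}\ge\eta\Big(L-\sum_l\zeta_l(x)\Big)\ge\eta(L-1)>0,$$

and hence $f(x,y)\ge f(x,1)\ge L\eta/2$. Assumptions 3 and 4 follow, with the minimizer at the origin.

Finally, $\nabla f_{(k)_L}(x^k,3r)=(g^k,0)$. By Lemma 2.9(ii), the method started at $(x^1,3r),\dots,(x^L,3r)$ generates the periodic sequence $(x^k,3r)$. ∎

Propositions 2.7 and 2.10 show that for $p\ge5$ the supremum of the step sizes for which Assumptions 1–4 guarantee convergence is exactly $\alpha_L/(LM_1)$.

## 3. Initialization

Proposition 2.10 places all $L$ initial points on the periodic trajectory. In practice only $x^1$ is chosen. Three ways of generating the other points are proposed in [3, §3]: take them all equal, run one cycle of the ordinary incremental gradient method (here with step $\mu$), or step along the average of the gradients computed so far. Each has the form

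$$x^{k+1}=x^k-\mu\sum_{l=1}^kc_{kl}\,g^l\quad(1\le k<L),\qquad c_{kl}\ge0,\quad\sum_lc_{kl}\le1,\tag{3.1}$$

with fixed coefficients. No such rule raises the dimension-free threshold.

**Proposition 3.1.** *Let $p\ge6$ and $\mu LM_1>\alpha_L$, and fix a rule (3.1). There are functions on $\mathbb R^p$ satisfying Assumptions 1–4, and a point $x^1$, for which the IAG sequence does not converge.*

*Proof.* Let $F_1,\dots,F_L$ be the functions on $\mathbb R^{p-1}$ given by Proposition 2.10, with Lipschitz constant $M''<M_1$. Denote their periodic trajectory by $w^k$ and its gradients by $g^k$. Let $v^1,\dots,v^L$ satisfy (3.1) with these gradients, translated so that $v^L=w^L$.

Choose $0<\eta\le M''$ with $L\mu\eta\le1/4$. Let $z^k$ be the scalar IAG sequence for $L$ components equal to $\eta b$, initialized by (3.1) from $z^1=2$. Every step has length at most $\mu\eta$, and $z^1\ge\dots\ge z^L\ge7/4$. If $k\ge L$ and $z^k\ge5/4$, the last $L$ iterates are at least $1$, so $z^{k+1}=z^k-\mu\eta$. By induction,

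$$z^k\le z^L-\mu\eta\qquad\text{for all }k>L.\tag{3.2}$$

Let $\zeta$ be a smooth function on $\mathbb R^p$ with $\zeta(0)=1$, supported in the ball of radius $\mu\eta/2$ about the origin. Set

$$f_l(w,z)=F_l(w)+\eta r^2b(z/r)+\langle g^l-\nabla F_l(v^l),\,w-v^l\rangle\;\zeta\Big(\frac{w-v^l}r,\frac zr-z^l\Big).$$

As $r\to\infty$, the last term has values $O(r)$, gradient $O(1)$, and Hessian $O(1/r)$. It is supported in the region $z\ge r$, where the middle term is at least $\eta r^2/2$ and has derivative $\eta r$. Outside this region $f=\sum_lF_l(w)+L\eta r^2b(z/r)$. Assumptions 1–4 therefore hold for large $r$.

Since $\nabla f_l(v^l,rz^l)=(g^l,\eta r)$, rule (3.1) started at $(v^1,2r)$ produces the points $(v^l,rz^l)$. By (3.2), no later iterate meets the support of the last term. Thus the iterates for $k\ge L$ are $(w^k,rz^k)$, and they do not converge. ∎

## 4. Application to Robust Estimation

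In the sensor network example of [3, §4.1], sensor $l$ holds a measurement $y_l$ and the function $f_l(x)=\rho(x-y_l)/L$, $x\in\mathbb R$. For the "Fair" loss used there, $\rho''(x)=(1+|x|/c)^{-2}$. Assumptions 1, 3, and 4 then hold with $M_2=1$. For the $L=50$ sensors of that example, (1.3) allows $\mu<100/99$. Proposition 2.7 and Lemma 2.2 give linear convergence for every $\mu\le3.2$.

For a nonconvex loss that is bounded below and satisfies $|\rho''|\le1$, such as $\rho(x)=\frac{c^2}2\log(1+x^2/c^2)$, Proposition 2.6 gives $f'(x^k)\to0$ in the same range. These problems are scalar, so for them we assert only that the range is sufficient.
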